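\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Norm Inflation Suffices: A Short Proof That\\ Overconfidence Grows with Atypicality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be overconfident, and more so on rare inputs. Yuksekgonul, Zhang, Zou and Guestrin turned this observation into a theorem about logistic regression with Gaussian inputs and a weak signal. Their argument rests on the exact high-dimensional limit of the maximum likelihood estimator and on an expansion of the nonlinear equations that describe it. We give a short proof that uses neither. The score equation and a one-sided inequality for the sigmoid show that the fitted coefficient vector is longer than the true one. A single derivative bound then orders all atypicality groups at once. The proof covers every limiting ratio of dimension to sample size in $(0,1/2)$, and it bounds the gap between consecutive groups from below.
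\end{abstract}

\section{Introduction}

\emph{Overconfidence} is the amount by which a classifier's stated probability exceeds its accuracy. For example, a model that reports $90\%$ and is right $80\%$ of the time is overconfident by ten points. Yuksekgonul, Zhang, Zou and Guestrin~\cite{yzzg} found that this excess is larger on \emph{atypical} inputs, which have low density under the training distribution. Their main theorem~\cite[Theorem~3.1]{yzzg} states that the same happens in well-specified logistic regression.

The proof in~\cite{yzzg} has three layers. It takes the limiting norm and angle of the estimator from Sur and Cand\`es~\cite{sc}, who derive a system of three nonlinear equations by approximate message passing. It takes from Bai, Mei, Wang and Xiong~\cite{bai} an expansion of the calibration error, obtained by analyzing that system at small $d/n$. It then compares the atypicality groups, with a separate chi-square computation for the last group. The conclusion, however, is only an inequality, and it can be reached without knowing that the estimator's norm or angle converges.

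\textbf{Contributions:} We replace all three layers by direct arguments.

\textbf{1. Prove Norm Inflation Directly:} We show that $\|\hat\beta\|>\|\beta^*\|$ by using the score equation twice: we take its norm, and we take its inner product with $\beta^*$.

\textbf{2. Compare All Groups at Once:} When the signal is weak, \emph{every} bounded vector longer than $\beta^*$ satisfies the conclusion of the theorem, whatever its direction.

\textbf{3. Cover the Full Range of Dimensions:} The argument does not need $d/n$ to be small. It applies to every limiting ratio below $1/2$ and gives a quantitative gap.

Overall, \textbf{the theorem follows from the two bounds $\|\beta^*\|<\|\hat\beta\|\le M$}. We assume no result about logistic regression. Apart from elementary probability, we use two textbook Gaussian matrix inequalities, stated in Appendix~\ref{app:tools}.

\section{Measuring Overconfidence across Atypicality Groups}
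\label{sec:setting}

\textbf{Data Model:} Let $\sigma(t)=1/(1+e^{-t})$. The training pairs $(x_i,y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d.\ in $\R^d\times\{-1,1\}$, with
\[
X\sim N(0,I_d),\qquad \Prob(Y=1\mid X)=\sigma(\ip{\beta^*}{X}).
\]
The vector $\beta^*$ is deterministic and may vary with $n$. We write $\rho=\|\beta^*\|$.

\textbf{Estimator:} The fitted vector $\hat\beta$ minimizes the logistic loss\footnote{In~\cite{yzzg} this loss is displayed in its form for the labels $(1+y_i)/2\in\{0,1\}$.}
\[
L(b)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_i\ip{b}{x_i}}\bigr).
\]

\textbf{Atypicality and Calibration:} The atypicality of $x$ is $a(x)=\|x\|^2/2$. Its quantiles $0=a_1<\dots<a_{K+1}=\infty$ divide the inputs into $K$ groups of probability $1/K$. As in the proof in~\cite{yzzg}, we consider predictions above $1/2$. Predictions of the other label behave identically, since $(-X,-Y)$ has the law of $(X,Y)$.

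\begin{definition}[Group Overconfidence]
For a fixed $b\ne0$, let $U=\sigma(\ip bX)$ and
\[
D_k(b)=\E\bigl[\,U-\Prob(Y=1\mid U)\ \big|\ U>\tfrac12,\ a(X)\in(a_k,a_{k+1}]\,\bigr].
\]
\end{definition}

Thus $D_k(\hat\beta)$ averages over the test point with the training sample held fixed. Theorem~3.1 of~\cite{yzzg} asserts that $D_k(\hat\beta)>D_{k-1}(\hat\beta)\ge0$ for $k=2,\dots,K$ when $\|\beta^*\|$ is small, $d/n=\kappa$, and $n$ is large.\footnote{The restatement in the appendix of~\cite{yzzg} specifies that $\kappa$ is small as well. It also prints the inequality reversed; we follow the direction in the main text and the proof.} We prove the following stronger form.

\begin{theorem}\label{thm:main}
For every $\kappa_0\in(0,1/2)$ there are $c_0,c>0$ with the following property. Fix $K\ge2$ and $\kappa\in(0,\kappa_0]$, and let $n\to\infty$ with $d/n\to\kappa$ and $\|\beta^*\|\le c_0$. Almost surely, for all sufficiently large $n$, the minimizer $\hat\beta$ exists, is unique and nonzero, and satisfies
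\[
D_1(\hat\beta)>0,\qquad D_k(\hat\beta)-D_{k-1}(\hat\beta)\ge\frac{c\,\kappa}{K\sqrt d}\quad\text{for }k=2,\dots,K.
\]
\end{theorem}

In words, every group is overconfident, and each is strictly more so than the one before. One value of $c_0$ serves all $K$ and all $\kappa\le\kappa_0$. The threshold $1/2$ cannot be raised: if $\beta^*=0$ and $\kappa>1/2$, the sample is linearly separable with probability tending to one, and then $L$ has no minimizer~\cite{cover}.

The quantity $D_k$ averages one global calibration curve over each group. One may instead measure accuracy inside the group, as the experiments of~\cite{yzzg} do. The conclusion is the same.

\begin{corollary}\label{cor:within}
Theorem~\ref{thm:main} remains true with $D_k(b)$ replaced by
\[
\widetilde D_k(b)=\E\bigl[\,U-\one\{Y=1\}\ \big|\ U>\tfrac12,\ a(X)\in(a_k,a_{k+1}]\,\bigr].
\]
\end{corollary}

\section{Explaining Overconfidence with Norm Inflation}
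\label{sec:lemmas}

The theorem combines the three lemmas below. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The Fitted Vector Is Too Long}

\begin{lemma}\label{lem:long}
Let $d/n\to\kappa\in(0,1/2)$ and $\rho\le1/100$. Almost surely, for all large $n$, every minimizer of $L$ satisfies $\|\hat\beta\|^2\ge\rho^2+\kappa/20$.
\end{lemma}

With $\Delta=\hat\beta-\beta^*$, we have $\|\hat\beta\|^2-\rho^2=\|\Delta\|^2+2\ip{\beta^*}{\Delta}$. Label noise forces $\|\Delta\|\ge\sqrt\kappa/2$, so the task is to show that the cross term cannot cancel $\|\Delta\|^2$. We linearize the score equation in the direction of $\beta^*$ and control the remainder by
\begin{equation}\label{eq:key}
v\,\bigl[\sigma(v+\delta)-\sigma(v)-\sigma'(v)\delta\bigr]\le\frac{\delta^2}{32}\qquad\text{for all }v,\delta\in\R.
\end{equation}
The right side does not involve $v$. Summed over the sample, it is bounded through the operator norm of the design matrix, so the dependence of $\Delta$ on the data causes no difficulty.

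\subsection{The Fitted Vector Stays Bounded}

\begin{lemma}\label{lem:bounded}
For every $\kappa_0\in(0,1/2)$ there are $\varepsilon>0$ and $M\ge1$ such that the following holds. If $d/n\to\kappa\le\kappa_0$ and $\rho\le\varepsilon$, then almost surely, for all large $n$, the loss $L$ has a unique minimizer and $\|\hat\beta\|\le M$.
\end{lemma}

Bounds of this kind are known (\S\ref{sec:related}). Any constant $M$ will do for us, which allows a brief proof.

\subsection{Longer Vectors Are More Overconfident on Atypical Inputs}

\begin{lemma}\label{lem:radial}
For every $M\ge1$ there is $\gamma>0$ such that the following holds for all $K\ge2$ and $d\ge d_0(K)$. If $\rho\le\gamma/(M+2)$ and $\rho<\|b\|\le M$, then
\[
D_1(b)>0,\qquad D_k(b)-D_{k-1}(b)\ge\frac{\gamma\,(\|b\|-\rho)}{4K\sqrt d}\quad\text{for }k=2,\dots,K.
\]
\end{lemma}

This lemma involves no training data. Overconfidence on the sphere of radius $r\sqrt d$ increases with $r$ for $r\le2$. The mean values of $r$ in adjacent groups differ by order $d^{-1/2}$, while the region $r>2$ contributes only $O(1/d)$.

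\section{Additional Related Work}
\label{sec:related}

\textbf{Calibration in High Dimensions:} The statement we reprove is due to~\cite{yzzg}, as is the idea of splitting the test input into an independent radius and direction. We know of no later proof. Overconfidence of logistic regression at small $d/n$ was proved in~\cite{bai}, and formula~\eqref{eq:curve} for the calibration curve appears there. Further asymptotic analyses of calibration include~\cite{clarte,lisur}. Corollary~\ref{cor:within} uses the classical formula for excess classification error~\cite[Chapter~2]{dgl}.

\textbf{The Norm of the Estimator:} Inflation of the logistic estimator is a central finding of~\cite{sc}. For $\|\beta^*\|\ge1$, Chen and Mazumdar~\cite{cm} bound $\bigl|\|\hat\beta\|-\|\beta^*\|\bigr|$ from above using first-order optimality and a covering argument. They obtain the sign of the difference at small $\kappa$ from the limiting equations. Lemma~\ref{lem:long} also starts from first-order optimality, and for weak signals it obtains the sign without those equations. Sur, Chen and Cand\`es~\cite{scc} proved boundedness for $\beta^*=0$ and $\kappa<1/2$ by conic geometry; see~\cite{cs,clm} for existence and error bounds with a signal. Our proof of Lemma~\ref{lem:bounded} is a variant of this geometric approach, followed by a standard second-moment change of measure.

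\section{Conclusion}

For weak signals, the growth of overconfidence with atypicality is a consequence of norm inflation, and norm inflation can be read from the score equation. Exact asymptotics are not needed for either step. It would be interesting to find an equally direct proof of norm inflation for strong signals.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Standard Facts}
\label{app:tools}

Throughout, $Z\sim N(0,1)$ and $t_+=\max(t,0)$. The function $\sigma'(t)=\frac14(1-\tanh^2(t/2))$ is even and decreases on $[0,\infty)$. It satisfies $\frac14-\frac{t^2}{16}\le\sigma'(t)\le\frac14$, and $|\sigma''|,|\sigma'''|\le1$.

Let $G\in\R^{n\times d}$ and $\zeta\in\R^n$ have i.i.d.\ standard normal entries, and let $V$ be a nonempty compact subset of the unit ball of $\R^n$. For $\tau>0$, each of the following holds with probability at least $1-e^{-\tau^2/2}$:
\begin{align}
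\|G\|_{\rm op}&\le\sqrt n+\sqrt d+\tau,\label{eq:op}\\
\min_{\|\theta\|=1}\max_{u\in V}\ip{u}{G\theta}&\ge\E\max_{u\in V}\ip u\zeta-\sqrt d-\tau.\label{eq:gordon}
\end{align}
These are the Chevet--Gordon inequalities combined with Gaussian concentration; see~\cite{gordon} and~\cite[Chapters~1 and~3]{lt}. We use~\eqref{eq:gordon} only in Lemma~\ref{lem:bounded}.

For random quantities, $o(1)$ means almost sure convergence to zero. An average of $n$ i.i.d.\ variables with uniformly bounded fourth moments deviates from its mean by a fixed amount with probability $O(n^{-2})$. By Borel--Cantelli it equals its mean plus $o(1)$, however the samples for different $n$ are coupled.

\subsection{Proof of Lemma~\ref{lem:long}}

\paragraph{Proving the sigmoid inequality.}
The left side of~\eqref{eq:key} is unchanged by $(v,\delta)\mapsto(-v,-\delta)$, so assume $v\ge0$. If $\delta\ge0$, the bracket is nonpositive by concavity. If $\delta<0$, the bracket equals $\int_{v+\delta}^{v}(\sigma'(v)-\sigma'(z))\,dz$. The integrand is nonpositive on $[-v,v]$ and at most $1/4$ elsewhere. Hence the left side is at most $v(|\delta|-2v)_+/4\le\delta^2/32$.

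\paragraph{Computing two averages.}
Rotate so that $\beta^*=\rho e_1$, and put $v_i=\ip{\beta^*}{x_i}=\rho x_{i1}$. Let $\xi_i=\xi(x_{i1},y_i)$ for a function $\xi$ bounded by $1$. The first coordinate of $\frac1n\sum_i\xi_ix_i$ is $\E[\xi_1x_{11}]+o(1)$. Given all the pairs $(x_{i1},y_i)$, the other $d-1$ coordinates are i.i.d.\ $N(0,n^{-2}\sum_i\xi_i^2)$, so their squares sum to $\kappa\,\E\xi_1^2+o(1)$. Apply this to
\[
S=\frac1n\sum_i\Bigl(\frac{1+y_i}2-\sigma(v_i)\Bigr)x_i,\qquad H=\frac1n\sum_iv_i\sigma'(v_i)\,x_i.
\]
Given $x_i$, the weight in $S$ has mean zero and variance $\sigma'(v_i)$. The weight in $H$ is at most $\min(1,|v_i|/4)$ in absolute value. With $w=\E[Z^2\sigma'(\rho Z)]$, we get
\begin{equation}\label{eq:averages}
\ip S{\beta^*}=o(1),\qquad \|S\|^2=\kappa\,\E\sigma'(\rho Z)+o(1),\qquad \|H-w\beta^*\|\le\frac{\rho\sqrt\kappa}4+o(1).
\end{equation}
Both $w$ and $\E\sigma'(\rho Z)$ are at least $\frac14-\frac{3\rho^2}{16}>0.249$.

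\paragraph{Using the score equation twice.}
Let $A$ be the matrix with rows $x_i$. Since $(1+\sqrt\kappa)^2<3$, inequality~\eqref{eq:op} gives $\|A\|_{\rm op}^2\le3n$ for all large $n$, almost surely. Put $\Delta=\hat\beta-\beta^*$ and $\delta_i=\ip\Delta{x_i}$. The equation $\nabla L(\hat\beta)=0$ reads
\begin{equation}\label{eq:score}
S=\frac1n\sum_i\bigl[\sigma(v_i+\delta_i)-\sigma(v_i)\bigr]x_i.
\end{equation}
First take norms. As $\sigma$ is $\frac14$-Lipschitz, $\|S\|\le\|A\|_{\rm op}^2\|\Delta\|/(4n)\le\frac34\|\Delta\|$. By~\eqref{eq:averages}, it follows that $\|\Delta\|\ge\sqrt\kappa/2$ for large $n$.

Next take the inner product of~\eqref{eq:score} with $\beta^*$. Applying~\eqref{eq:key}, and then~\eqref{eq:averages} with $\sqrt\kappa\le2\|\Delta\|$, gives
\[
\ip S{\beta^*}\le\ip H\Delta+\frac{\|A\Delta\|^2}{32n}\le w\ip{\beta^*}\Delta+\Bigl(\frac\rho2+\frac3{32}+o(1)\Bigr)\|\Delta\|^2.
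\]
The left side is $o(1)$, the norm $\|\Delta\|$ is bounded away from zero, and $\frac\rho2+\frac3{32}<0.099<\frac25\cdot0.249$. So $\ip{\beta^*}\Delta\ge-\frac25\|\Delta\|^2$ for large $n$, and
\[
\|\hat\beta\|^2-\rho^2=\|\Delta\|^2+2\ip{\beta^*}\Delta\ge\frac{\|\Delta\|^2}5\ge\frac\kappa{20}.\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:bounded}}

Let $\psi(z)=\min(\sqrt2\,z_+,B)$. Then $\E\psi(Z)^2<1$, and $\E[Z\psi(Z)]\to1/\sqrt2$ as $B\to\infty$. Fix $B\ge1$ and $\varepsilon\in(0,1)$ with $\E[Z\psi(Z)]\ge\sqrt{\kappa_0}+3\varepsilon$, and set $M=B/\varepsilon$. We show that almost surely, for all large $n$,
\begin{equation}\label{eq:coercive}
L(b)\ge\|b\|/M\qquad\text{for all }b\in\R^d.
\end{equation}
This suffices. It implies that a minimizer exists and that $\|\hat\beta\|\le ML(0)\le M$. The minimizer is unique because the $x_i$ span $\R^d$, which makes $L$ strictly convex.

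\paragraph{Proving the bound without signal.}
If $\beta^*=0$, the matrix $G$ with rows $-y_ix_i$ is standard Gaussian. Let $V=\{u\in[0,B/\sqrt n]^n:\|u\|\le1\}$. By the law of large numbers, $u=(\psi(\zeta_i)/\sqrt n)_{i\le n}$ lies in $V$ with probability tending to one, and $\ip u\zeta/\sqrt n\to\E[Z\psi(Z)]$. Since also $0\in V$, we have $\E\max_{u\in V}\ip u\zeta\ge(\sqrt{\kappa_0}+3\varepsilon-o(1))\sqrt n$. Apply~\eqref{eq:gordon} with $\tau=\varepsilon\sqrt n$. For large $n$, with probability at least $1-e^{-n\varepsilon^2/2}$, every $b$ satisfies
\[
L(b)\ge\frac1n\sum_i\bigl((Gb)_i\bigr)_+\ge\frac1{B\sqrt n}\max_{u\in V}\ip u{Gb}\ge\frac\varepsilon B\|b\|.
\]

\paragraph{Adding a weak signal.}
The law of the sample under $\beta^*$ has density $\prod_i\bigl(1+y_i\tanh(\ip{\beta^*}{x_i}/2)\bigr)$ with respect to its law without signal. Under the latter law, this density has second moment $(1+\E\tanh^2(\rho Z/2))^n\le e^{n\rho^2/4}$. By Cauchy--Schwarz, \eqref{eq:coercive} fails under $\beta^*$ with probability at most $e^{n\rho^2/8-n\varepsilon^2/4}\le e^{-n\varepsilon^2/8}$, which is summable. \qed

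\subsection{Proof of Lemma~\ref{lem:radial}}

\paragraph{Differentiating the calibration curve.}
Put $R=\|b\|$, $m=\ip{\beta^*}b/R$ and $s=\sqrt{\rho^2-m^2}$, so that $|m|\le\rho<R$. Given $\ip bX/R=t$, the true logit has the law of $mt+sZ$. Therefore $U-\Prob(Y=1\mid U)$ equals
\begin{equation}\label{eq:curve}
g(t)=\sigma(Rt)-\E\sigma(mt+sZ).
\end{equation}
By symmetry, $g(0)=0$. For $t\ge0$ we have $|\sigma'(Rt)-\sigma'(mt)|\le(R-m)t$. Taylor's theorem and $\E Z=0$ give $|\sigma'(mt)-\E\sigma'(mt+sZ)|\le s^2/2\le(R^2-m^2)/2\le(R-m)M$. Hence
\begin{equation}\label{eq:derivative}
g'(t)=(R-m)\sigma'(Rt)+m\bigl[\sigma'(Rt)-\E\sigma'(mt+sZ)\bigr]\ge(R-m)\bigl[\sigma'(Mt)-\rho(t+M)\bigr].
\end{equation}

\paragraph{Averaging over directions.}
The variables $\lambda=\|X\|/\sqrt d$ and $T=\sqrt d\,|X_1|/\|X\|$ are independent, and $\E T^2=1$. Let $\lambda_k$ have the law of $\lambda$ conditioned on group $k$. The group depends only on the radius of $X$, and the event $U>1/2$ only on its direction. By rotation invariance,
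\[
D_k(b)=\E F(\lambda_k),\qquad\text{where }F(r)=\E g(rT).
\]
Set $\gamma=\frac12\inf_d\E[T\sigma'(2MT)]$. Each term is positive and the terms converge to $\E[|Z|\sigma'(2M|Z|)]>0$, so $\gamma>0$. Since $g'$ is bounded, we may differentiate under the expectation, and~\eqref{eq:derivative} yields
\[
F'(r)\ge(R-m)\bigl[\E[T\sigma'(MrT)]-\rho(r+M)\bigr].
\]
As $\rho\le\gamma/(M+2)$, the bracket is at least $\gamma$ for $r\le2$, and at least $-\gamma r/2\ge\gamma(1-r)$ for $r>2$. With $\eta=\gamma(R-m)\ge\gamma(R-\rho)>0$, we obtain
\begin{equation}\label{eq:radial}
F(0)=0,\qquad F'(r)\ge\eta\bigl(1-r\,\one\{r>2\}\bigr).
\end{equation}

\paragraph{Comparing the groups.}
Markov's inequality gives $\Prob(\lambda>2)\le1/4$. So $0<\lambda_1\le2$, and $D_1(b)>0$ by~\eqref{eq:radial}.

For $0\le r\le r'$, integrating~\eqref{eq:radial} gives $F(r')-F(r)\ge\eta\,[\,r'-r-(r'^2-1)^2\,]$, because $r'^2/2\le(r'^2-1)^2$ when $r'>2$. We have $\lambda_{k-1}\le\lambda_k$ under any coupling, and $\E(\lambda_k^2-1)^2\le K\,\E(\lambda^2-1)^2=2K/d$. Thus
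\begin{equation}\label{eq:gap}
D_k(b)-D_{k-1}(b)\ge\eta\Bigl[\E\lambda_k-\E\lambda_{k-1}-\frac{2K}d\Bigr].
\end{equation}
Let $q$ be the quantile function of $\lambda$. The central limit theorem gives $\sqrt{2d}\,(\lambda-1)\Rightarrow N(0,1)$, so $q(\alpha)=1+(\Phi^{-1}(\alpha)+o(1))/\sqrt{2d}$ for each $\alpha\in(0,1)$. Here $\Phi$ is the normal distribution function, and $(\Phi^{-1})'\ge\sqrt{2\pi}$. Now $\lambda_{k-1}\le q(\frac{k-1}K)\le\lambda_k$ always, and $\lambda_k\ge q(\frac{k-1/2}K)$ with probability $1/2$. Therefore
\[
\E\lambda_k-\E\lambda_{k-1}\ge\frac12\Bigl[q\Bigl(\frac{k-1/2}K\Bigr)-q\Bigl(\frac{k-1}K\Bigr)\Bigr]\ge\frac{\sqrt\pi-o(1)}{4K\sqrt d}.
\]
The bracket in~\eqref{eq:gap} depends only on $k$, $K$ and $d$. For $d\ge d_0(K)$ it is at least $1/(4K\sqrt d)$ for every $k=2,\dots,K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\varepsilon$ and $M$ from Lemma~\ref{lem:bounded}, take $\gamma$ from Lemma~\ref{lem:radial}, and set $c_0=\min\{\varepsilon,\,1/100,\,\gamma/(M+2)\}$. By Lemmas~\ref{lem:long} and~\ref{lem:bounded}, almost surely for all large $n$, there is a unique minimizer, $\|\hat\beta\|\le M$, and
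\[
\|\hat\beta\|-\rho=\frac{\|\hat\beta\|^2-\rho^2}{\|\hat\beta\|+\rho}\ge\frac\kappa{40M}.
\]
Lemma~\ref{lem:radial} with $b=\hat\beta$ gives the theorem with $c=\gamma/(160M)$. \qed

\subsection{Proof of Corollary~\ref{cor:within}}

It suffices to prove Lemma~\ref{lem:radial} for $\widetilde D_k$. Write $\ell=\ip bX$ and $v=\ip{\beta^*}X$. By the symmetry $X\mapsto-X$, the quantity $\widetilde D_k(b)$ is the mean over group $k$ of
\[
\sigma(|\ell|)-\sigma(v\operatorname{sign}\ell)=\bigl[\sigma(|\ell|)-\sigma(|v|)\bigr]+\tanh(|v|/2)\,\one\{\ell v<0\}.
\]
By rotation invariance, the bracket has mean $\E[\sigma(R\lambda_kT)-\sigma(\rho\lambda_kT)]$. This is $D_k(b)$ for the true vector $\rho b/R$, so it obeys the bounds of Lemma~\ref{lem:radial}. The last term is nonnegative and nondecreasing along every ray from the origin. Since radius and direction are independent, its group means are nonnegative and nondecreasing in $k$. Adding the two parts proves the claim. \qed

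\section{Limitations}

As in~\cite{yzzg}, the inputs are Gaussian, the signal is weak, and $K$ is fixed as $n$ grows. We have not optimized the constants, and our $c_0$ tends to zero as $\kappa_0\to1/2$. The proof gives signs and lower bounds. It does not recover the exact limiting calibration error computed in~\cite{bai}.

\end{document}
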